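# Weakly Convex Hulls with Respect to a Parabolic Quasiball

Claude

*Autonomous unpublished manuscript*

Let $M$ be a parabolic, boundedly uniformly convex quasiball in a Banach space $E$ with $\dim E\ge 3$. We ask when all intersections of $M$-closed weakly convex sets are weakly convex, so that every set has a weakly convex hull. Assuming no smoothness of $M$, we prove that this forces $E$ to be isomorphic to a Hilbert space, and that then either $M$ is a paraboloid or its recession cone has an interior point. The second case occurs. In $\mathbb R^n$, $n\ge3$, every cone over a smooth convex body of positive curvature is the recession cone of such a quasiball, while no polyhedral cone with nonempty interior is. For a coercive kernel that is bounded and uniformly convex on bounded sets, in dimension at least two, maxima preserve weak convexity of functions iff the kernel is quadratic.

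*Keywords:* Weak convexity, quasiball, parabolic set, recession cone, Loeper's property

*2020 Mathematics Subject Classification:* 52A01, 41A65, 46C15, 49Q22

## 1. Introduction

Throughout, $E$ is a real Banach space and $\mathfrak B_r(x)$ is the closed ball of radius $r$ about $x$. We use the terminology of Ivanov [3]. A *quasiball* is a closed convex set $M\ne E$ with $0\in\operatorname{int}M$. Its Minkowski functional $\mu_M$ defines the *$M$-distance*
$$\varrho_M(x,A)=\inf_{a\in A}\mu_M(x-a),$$
and the minimizers form the *$M$-projection* of $x$ onto $A$. A set $A$ is *weakly convex* with respect to (w.r.t.) $M$ if for all $a\in A$ and $z\in M$
$$\varrho_M(a+tz,A)=t\ \text{ for some }t>0\quad\Longrightarrow\quad\varrho_M(a+z,A)=1.\tag{1}$$
Equivalently, if $z\in\partial M$ and $a+t(z-\operatorname{int}M)$ misses $A$ for some $t>0$, then it misses $A$ for $t=1$. Convex sets are weakly convex. Euclidean balls lead to Federer's sets of positive reach [2].

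The quasiball $M$ is *parabolic* if $M\setminus(2M-b)$ is bounded for each $b\in E$. It is *boundedly uniformly convex* if $z_k-z_k'\to0$ for any bounded sequences in $M$ whose midpoints approach $\partial M$. We call $M$ *admissible* if it has both properties. The following is contained in Theorem 2.5 and Lemmas 4.5 and 5.1 of [3].

**Proposition 1.1.** *Let $M$ be admissible. Then $E$ is reflexive. If $A$ is closed and weakly convex, then the $M$-projection onto $A$ is single-valued and continuous on $\{x\mid 0<\varrho_M(x,A)<1\}$. If $a$ is the projection of such a point $x$ and $z=(x-a)/\varrho_M(x,A)$, then $a+z-\operatorname{int}M$ misses $A$.*

Unbounded quasiballs bring functions into the same theory. Let $\gamma$ be a continuous convex function on a Banach space $X$, and put $\gamma_r=r\gamma(\cdot/r)$. A function $f$ is *weakly convex* w.r.t. $\gamma$ if, whenever $u\in X$ and $x\in\operatorname{dom}f$ minimizes $f+\gamma_r(x+ru-\cdot)$ for some $r>0$, it does so for $r=1$. We write $\boxplus$ for infimal convolution.

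**Proposition 1.2** ([3, Theorems 3.4 and 3.5]). *If $\gamma(0)<0$, then $f$ is weakly convex w.r.t. $\gamma$ iff $\operatorname{epi}f$ is weakly convex w.r.t. $\operatorname{epi}\gamma$. If $\gamma$ is the square of a Hilbert norm and $f$ is proper and lower semicontinuous, then $f+\gamma$ is convex iff $f$ is weakly convex and $\operatorname{dom}(f\boxplus\gamma)\ne\emptyset$.*

The two classical models, both studied by Vial [12], differ in one basic respect. For a ball, an intersection of weakly convex sets need not be weakly convex. For a paraboloid, Proposition 1.2 shows that weakly convex epigraphs can be intersected freely. We ask which quasiballs behave like the paraboloid.

This turns out to be the question of when all intersections of complements of translates of $-\operatorname{int}M$ are weakly convex. For balls such intersections go back to Efimov and Stechkin [1]. Their functional counterparts are studied in [4], where the weakly convex functions are identified with a regular subclass of them.

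We first show that the property is equivalent to a form of Loeper's maximum principle [9] from optimal transport. For smooth nondegenerate costs in finite dimensions, this principle is equivalent to the condition of Ma, Trudinger and Wang [11]; see [8], [9], and, for less regular costs, [6], [10]. The passage between the two conditions is borrowed from that theory. Here, however, smoothness, nondegeneracy and the Hilbert structure are conclusions.

The main results are a dichotomy (Theorem 2.2) and a construction with prescribed recession cone (Theorem 2.3). The closest earlier work known to us is that of Khan, Zhang and Zheng [7]. They analyse the Ma–Trudinger–Wang condition for smooth rotationally symmetric costs $\gamma(x-y)$ and give nonquadratic examples. We assume no symmetry.

Sections 2 and 3 state the results. Sections 4–6 derive the necessary conditions, and Section 7 assembles them. Section 8 contains the construction.

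## 2. Intersections of weakly convex sets

As in [5], a set $A$ is *$M$-closed* if $\varrho_M(x,A)>0$ for all $x\notin A$. Such sets are closed, and their intersections are $M$-closed. For bounded $M$ this is ordinary closedness. For unbounded $M$ the condition removes the proper subsets that satisfy (1) only because $\varrho_M(\cdot,A)\equiv0$.

Let $M$ be admissible. Denote its support function, its barrier cone without the origin, and its recession cone by
$$h(\nu)=\sup_{z\in M}\langle\nu,z\rangle,\qquad K=\{\nu\in E^*\setminus\{0\}\mid h(\nu)<\infty\},\qquad \operatorname{rec}M=\{v\mid M+v\subset M\}.$$
Each $\nu\in K$ attains its supremum over $M$ at a single point $z_\nu$ (Lemma 4.1). Put $B_\nu=z_\nu-\operatorname{int}M$.

**Theorem 2.1.** *Let $\dim E\ge3$ and let $M$ be admissible. The following are equivalent:*

(i) *the intersection of any two $M$-closed weakly convex sets is weakly convex;*

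(ii) *the intersection of any family of such sets is weakly convex;*

(iii) *the complement of any union of translates of $-\operatorname{int}M$ is weakly convex;*

(iv) *$M$ is unbounded and $B_{\nu_0+\nu_1}\subset B_{\nu_0}\cup B_{\nu_1}$ for all $\nu_0,\nu_1\in K$.*

In this case we say that $M$ has the *hull property*. Every set then has a smallest $M$-closed weakly convex superset.

A function on $X$ is called *quadratic* if it is the square of an equivalent Hilbert norm plus a continuous affine function. A *paraboloid* is the epigraph of a quadratic function, for some decomposition $E=X\times\mathbb R$. Paraboloids have the hull property.

**Theorem 2.2.** *Let $\dim E\ge3$ and let $M$ be an admissible quasiball with the hull property. Then*

(i) *$E$ is isomorphic to a Hilbert space;*

(ii) *either $M$ is a paraboloid, or $\operatorname{rec}M$ has an interior point;*

(iii) *if $\dim E<\infty$, then $\partial M$ is a $C^2$ hypersurface of positive Gauss curvature, and $\operatorname{rec}M$ is not a polyhedral cone with nonempty interior.*

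Thus $M$ is the epigraph of either a quadratic function or a Lipschitz function. The next theorem provides many quasiballs of the second kind.

**Theorem 2.3.** *Let $X$ be a Hilbert space with $\dim X\ge2$, and let $\Omega\subset X$ be a bounded open convex neighbourhood of $0$. Suppose that a continuous function $\theta$ on $\overline\Omega$ is positive on $\Omega$ and vanishes on $\partial\Omega$. Suppose also that $\theta\in C^4(\Omega)$, its derivatives of order at most four are bounded, and $-D^2\theta$ is uniformly positive definite. Then there is an admissible quasiball $M\subset X\times\mathbb R$ with the hull property such that*
$$\operatorname{rec}M=\Big\{(x,y)\ \Big|\ y\ge\sup_{p\in\Omega}\langle p,x\rangle\Big\}.$$

In finite dimensions such a function $\theta$ exists whenever $\partial\Omega$ is $C^\infty$ with positive Gauss curvature. By polarity, the theorem covers every cone over a convex body of that kind. We do not determine exactly which of the remaining cones occur.

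## 3. Maxima of weakly convex functions

The assumptions on the kernel below are those of Theorems 3.6 and 3.7 in [3].

**Theorem 3.1.** *Let $X$ be a Banach space with $\dim X\ge2$. Let $\gamma:X\to\mathbb R$ be bounded and uniformly convex on bounded convex sets, and let $\gamma(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. The following are equivalent:*

(i) *$\max\{f_0,f_1\}$ is weakly convex w.r.t. $\gamma$ whenever $f_0,f_1:X\to\mathbb R$ are continuous, weakly convex w.r.t. $\gamma$, and $\operatorname{dom}(f_i\boxplus\gamma)\ne\emptyset$;*

(ii) *$\gamma$ is quadratic.*

## 4. The intersection property implies Loeper's inequality

In Sections 4–7 the quasiball $M$ is admissible and $\dim E\ge3$.

**Lemma 4.1.** *The cone $K$ is open, and $\nu\mapsto z_\nu$ is well defined and norm continuous on $K$. The function $h$ tends to $+\infty$ at every nonzero boundary point of $K$.*

*If $M$ is unbounded, then $K$ is convex and $\operatorname{rec}M\ne\{0\}$. For each nonzero $v\in\operatorname{rec}M$ one can then write $E=X\times\mathbb R$, $v=(0,1)$ and $M=\operatorname{epi}\gamma$, where $\gamma:X\to\mathbb R$ is continuous and strictly convex, with bounded sublevel sets.*

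**Proof.** Let $\nu\in K$. If $\langle\nu,b\rangle>2h(\nu)-t$, then the cap $\{z\in M\mid\langle\nu,z\rangle\ge t\}$ lies in $M\setminus(2M-b)$. Hence all these caps are bounded. By convexity, $\langle\nu,z\rangle\le C-c\|z\|$ on $M$ for some $c>0$. So $K$ is open, and by reflexivity the supremum is attained, at points that are locally bounded in $\nu$.

Bounded uniform convexity makes every maximizing sequence converge to any given maximizer. This gives uniqueness and continuity of $z_\nu$. The boundary behaviour of $h$ follows from its lower semicontinuity.

Let $M$ be unbounded. Then $K\cap(-K)=\emptyset$, since otherwise $M$ would be one of its caps. Thus $K$ is convex and can be separated from $0$. Therefore $\operatorname{rec}M$, the polar cone of $K$, contains a vector $v\neq0$. Every such $v$ is strictly negative on the open cone $K$.

No nonzero functional is bounded above on the convex set $M+\mathbb Rv$, which has interior points. So this set is $E$. It remains to take $X=\ker\nu_*$ for some $\nu_*\in K$. The sublevel sets of $\gamma$ are then projections of caps. □

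For unbounded $M$ we fix these coordinates and put
$$H(p)=\gamma^*(p)=h(p,-1),\qquad\Omega=\operatorname{dom}H\subset X^*.$$
The set $\Omega$ is an open convex neighbourhood of $0$. For $p\in\Omega$ let $x_p$ be the unique point with $p\in\partial\gamma(x_p)$. It is the Gâteaux derivative of $H$ at $p$. Define
$$m_p(x)=\gamma(x_p)-\gamma(x_p-x),\qquad \Delta_p(x)=\langle p,x\rangle-m_p(x)\ge0.$$
The complement of $B_{(p,-1)}$ is $\operatorname{epi}m_p$. Hence the inclusion in Theorem 2.1(iv) is *Loeper's inequality*
$$m_p\le\max\{m_{p_0},m_{p_1}\},\qquad p\in[p_0,p_1]\subset\Omega.\tag{2}$$

The sets $\operatorname{epi}p$ and $\operatorname{epi}m_p$, $p\in\Omega$, are $M$-closed and weakly convex. Indeed, put $\nu=(p,-1)$. Their $M$-closedness follows from $\nu\le h(\nu)\mu_M$ and from the subadditivity of $\mu_M$, respectively. The first set is convex. For the second, suppose that $a\notin B_\nu$, $z\in\partial M$ and $a+t(z-\operatorname{int}M)\subset B_\nu$. Then $z_\nu-a\in\partial M$, and a functional supporting $M$ at this point also supports it at $z$. So $z=z_\nu-a$, that is, $a+z-\operatorname{int}M=B_\nu$.

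Let $F\subset X^*$ be a subspace with $2\le\dim F<\infty$, and let $\pi_F:X\to F^*$ be the canonical surjection. Put
$$\gamma_F(\bar x)=\min\{\gamma(x)\mid\pi_Fx=\bar x\},\qquad M_F=\operatorname{epi}\gamma_F.$$
Objects associated with $\gamma_F$ carry the index $F$. Note that $\gamma_F^*=H|_F$.

**Lemma 4.2.** *The quasiball $M_F$ is admissible. A set $A\subset F^*\times\mathbb R$ is $M_F$-closed, or weakly convex w.r.t. $M_F$, iff its preimage under $\pi=\pi_F\times\mathrm{id}$ has the same property w.r.t. $M$. Inequality (2) holds for $\gamma$ iff it holds for all $\gamma_F$.*

**Proof.** The minimum is attained by weak compactness. So $\gamma_F$ is strictly convex and $M_F=\pi M$. Parabolicity follows from
$$M_F\setminus(2M_F-\pi b)\subset\pi\big(M\setminus(2M-b)\big).$$
The second assertion follows from (1) and the identity $\varrho_M(x,\pi^{-1}A)=\varrho_{M_F}(\pi x,A)$.

For $p\in\Omega\cap F$ we have $m_p^F(\bar x)=\max\{m_p(x)\mid\pi_Fx=\bar x\}$, so (2) passes to $\gamma_F$. Conversely, $\gamma_F\circ\pi_F$ increases to $\gamma$ as $F$ increases. Hence $m_p^F\circ\pi_F$ decreases to $m_p$, and (2) passes to the limit. □

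**Lemma 4.3.** *Let $\dim E<\infty$ and $\nu,\nu_0\in K$. Let $A\ni0$ be $M$-closed, weakly convex and disjoint from $B_{\nu_0}$. If $\langle\nu,a\rangle\le o(\|a\|)$ as $a\to0$ in $A$, then $A\cap B_\nu=\emptyset$.*

**Proof.** Since $\langle\nu,z_\nu\rangle>0$, for small $t>0$ we have $tz_\nu\notin A$. Hence $0<\varrho_M(tz_\nu,A)\le t$. Write the projection of $tz_\nu$ as $a_t=t(z_\nu-w_t)$, where $w_t\in M$.

As $a_t\notin B_{\nu_0}$, we have $z_{\nu_0}+t(w_t-z_\nu)\notin\operatorname{int}M$. If $t\le1/3$, the same holds with $1/3$ in place of $t$. Since $2M\subset3\operatorname{int}M$, it follows that
$$w_t\in M\setminus(2M+z_\nu-3z_{\nu_0}).$$
So $w_t$ is bounded. The assumption on $\nu$ now gives $\langle\nu,z_\nu-w_t\rangle\le o(1)$, whence $w_t\to z_\nu$. By Proposition 1.1, the set $a_t+w_t/\mu_M(w_t)-\operatorname{int}M$ misses $A$. Let $t\to0$. □

**Lemma 4.4.** *Let $\dim X<\infty$. Suppose that*
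$$m_p\le\max\{m_{p_0},p_1\}\tag{3}$$
*whenever $p\in[p_0,p_1]\subset\Omega$ and $\gamma$ is differentiable at $x_{p_0}$. Then $\gamma\in C^1$.*

**Proof.** Fix $x_0\in X$. Let $p_0\in\partial\gamma(x_0)$ be a limit of gradients at points tending to $x_0$. By continuity, (3) holds for this $p_0$.

Let $p\ne p_0$ be the gradient of $\gamma$ at a point of differentiability. Choose $p_1\in\Omega$ with $p$ strictly between $p_0$ and $p_1$. Taking directional derivatives in (3) at $0$, we get
$$\langle p,x\rangle\le\max\{\langle q,x\rangle,\langle p_1,x\rangle\},\qquad q\in\partial\gamma(x_0),\ x\in X.$$
So $\langle p_0-p,x\rangle>0$ implies $\langle q-p,x\rangle\ge0$. Hence $q$ lies on the line through $p_0$ and $p$.

The closed convex hull of the gradients contains $\Omega$, and $\dim X\ge2$. So there are two distinct such lines, and $q=p_0$. □

**Lemma 4.5.** *In Theorem 2.1, (i) implies (iv).*

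**Proof.** Suppose that $M$ is bounded. By strict convexity, some line $L$ meets $-\operatorname{int}M$ in a nonempty open chord as short as we please. By (i), the set $A=L\setminus(-\operatorname{int}M)$ is weakly convex. The projection onto $A$ is continuous on the chord, and near the two ends of the chord it takes values in different components of $A$. This is impossible, so $M$ is unbounded.

By Lemma 4.2 we may assume that $\dim X<\infty$. Lemma 4.3, applied to $\operatorname{epi}m_{p_0}\cap\operatorname{epi}p_1$ with $\nu=(p,-1)$ and $\nu_0=(p_0,-1)$, gives the hypothesis of Lemma 4.4. So $\gamma\in C^1$. Now Lemma 4.3 applies to $\operatorname{epi}m_{p_0}\cap\operatorname{epi}m_{p_1}$ for all $p_0,p_1\in\Omega$ and gives (2). □

## 5. Loeper's inequality implies second order smoothness

We call $\alpha:\Omega\times X\to[0,\infty]$ *chord-concave* if $\alpha(\cdot,\xi)$ is concave on each segment $[p,q]\subset\Omega$ with $\langle q-p,\xi\rangle=0$. Extending such a segment beyond $p$, we get
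$$\alpha(q,\xi)\le\big(1+\|q-p\|/r\big)\,\alpha(p,\xi)\qquad\text{if }\mathfrak B_r(p)\subset\Omega,\ \ \langle q-p,\xi\rangle=0.\tag{4}$$
Put $\Omega_r=\{p\mid\|p\|\le1/r,\ \mathfrak B_r(p)\subset\Omega\}$.

**Lemma 5.1.** *Let $\alpha$ be chord-concave and convex in $\xi$. Suppose that $\alpha(q_i,\cdot)$ is bounded on bounded sets for three noncollinear points $q_1,q_2,q_3\in\Omega$. Then $\alpha$ is bounded on bounded sets and $\frac12$-Hölder on each set $\Omega_r\times\mathfrak B_R(0)$.*

**Proof.** Choose a two-dimensional subspace $X_0\subset X$ on which the restrictions of the $q_i$ are noncollinear. For any $p$, one of the triangles $pq_iq_j$ in $X_0^*$ has at least a third of the area of $q_1q_2q_3$. Hence, for $p$ in a bounded set, every $\xi$ splits as $\xi'+\xi''$ with
$$\xi'\in X_0,\qquad\langle p-q_i,\xi'\rangle=\langle p-q_j,\xi''\rangle=0,\qquad\|\xi'\|+\|\xi''\|\le C\|\xi\|.$$
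Boundedness follows from (4) and convexity. Consequently, on the sets in question, $\alpha$ is Lipschitz in $\xi$, and Lipschitz in $p$ along segments orthogonal to $\xi$.

Let $\|p-p'\|=\delta$ be small. Take a unit functional $e$ vanishing at $\xi$ and put $q=p+\sqrt\delta\,e$. Then $\langle q-p',\xi\rangle=O(\delta)$ and $\|q-p'\|\ge\sqrt\delta/2$. So $q-p'$ vanishes at some $\eta$ with $\|\eta-\xi\|=O(\sqrt\delta)$. Consecutive terms of the list
$$\alpha(p,\xi),\quad\alpha(q,\xi),\quad\alpha(q,\eta),\quad\alpha(p',\eta),\quad\alpha(p',\xi)$$
differ by $O(\sqrt\delta)$. □

A function $G$ on a finite-dimensional open convex set will be called an *MTW function* if $G\in C^2$, its Hessian is positive definite, and $(D^2G(p))^{-1}[\xi,\xi]$ is chord-concave.

**Lemma 5.2.** *If (2) holds, then $H|_{\Omega\cap F}$ is an MTW function for every $F$.*

**Proof.** By Lemma 4.2 we may assume that $\dim X<\infty$ and $F=X^*$. Since (2) implies (3), we have $\gamma\in C^1$.

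Let $p=(1-\lambda)p_0+\lambda p_1$, where $0<\lambda<1$ and $p_0\ne p_1$. Let $\langle p_1-p_0,\xi\rangle=0$ and $\langle p_1-p_0,w\rangle=1$. For small $t>0$ the intermediate value theorem gives $x=t\xi+sw$ with $|s|\le t$ and $m_{p_0}(x)=m_{p_1}(x)$. This equality means that $s=\Delta_{p_1}(x)-\Delta_{p_0}(x)$. At this point (2) yields
$$\Delta_p(x)\ge(1-\lambda)\Delta_{p_0}(x)+\lambda\Delta_{p_1}(x).$$
The three functions are $C^1$ with zero gradient at $0$. So replacing $x$ by $t\xi$ changes each of them by $o(1)|s|$. In particular, $|s|\le2(\Delta_{p_0}(t\xi)+\Delta_{p_1}(t\xi))$ for small $t$, and
$$\Delta_p(t\xi)\ge(1-o(1))\big((1-\lambda)\Delta_{p_0}(t\xi)+\lambda\Delta_{p_1}(t\xi)\big).\tag{5}$$

Fix a sequence $t_k\downarrow0$ and a free ultrafilter $\mathcal U$, and put
$$\alpha(p,\xi)=\lim_{\mathcal U}2t_k^{-2}\Delta_p(t_k\xi)\in[0,\infty].$$
This function is convex in $\xi$, and chord-concave by (5). By Alexandrov's theorem, $\gamma$ has a second order expansion at $x_p$ for a dense set of $p\in\Omega$. At these points $\alpha(p,\cdot)$ is a quadratic form independent of $t_k$ and $\mathcal U$. By Lemma 5.1, $\alpha$ is continuous, so the same is true at every $p$.

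Hence the convex functions $2t^{-2}\Delta_p(t\,\cdot)$ converge to $\alpha(p,\cdot)$ as $t\downarrow0$, and their gradients converge locally uniformly. Thus $\gamma\in C^2$ and $D^2\gamma(x_p)[\xi,\xi]=\alpha(p,\xi)$.

Suppose that $\alpha(p,\xi)=0$ with $\xi\ne0$. Choose $q\in\Omega\setminus\{p\}$ with $\langle q-p,\xi\rangle=0$, and put
$$q(t)=\nabla\gamma(x_q+t\xi),\qquad u(t)=\langle q(t)-p,\xi\rangle.$$
For small $t$, the functional $q(t)-p$ vanishes at some $\xi_t=\xi+O(|u(t)|)$. Then $\alpha(p,\xi_t)=O(u^2)$, and (4) gives $\alpha(q(t),\xi_t)=O(u^2)$. Therefore $u'=\alpha(q(t),\xi)=O(u^2)$. Since $u(0)=0$, the function $u$ vanishes near $0$. This contradicts the strict convexity of $\gamma$.

So $D^2\gamma$ is positive definite, $H\in C^2$, and $(D^2H(p))^{-1}=D^2\gamma(x_p)$. □

Assuming (2), we can now define, in any dimension,
$$Q_p(e)=\frac{d^2}{dt^2}\Big|_{t=0}H(p+te),\qquad\alpha(p,\xi)=\sup_{e\in X^*}\big(2\langle e,\xi\rangle-Q_p(e)\big).\tag{6}$$

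**Lemma 5.3.** *If (2) holds, then $\sqrt{Q_p}$ is an equivalent Hilbert norm on $X^*$ for every $p\in\Omega$. The function $\alpha$ in (6) satisfies the assumptions of Lemma 5.1.*

**Proof.** By Lemma 5.2, $Q_p$ is a positive definite quadratic form. Its symmetric bilinear form is
$$Q_p(e,e')=\lim_{t\to0}t^{-1}\langle e',x_{p+te}-x_p\rangle.$$
By the Banach–Steinhaus theorem this form is separately continuous, hence bounded. The function $\alpha(p,\xi)$ is the increasing limit of $\alpha_F(p,\pi_F\xi)$, so it is chord-concave.

Consider the subspaces $Y_p=\{\xi\mid\alpha(p,\xi)<\infty\}$. Each $Y_p$ contains the vectors $Q_p(e,\cdot)\in X^{**}=X$, so it separates the points of $X^*$.

These subspaces cover $X$. Indeed, given $\xi$, the convex function $t\mapsto\gamma(t\xi)$ has a second order expansion at some $t_0$. For $p\in\partial\gamma(t_0\xi)$ and every $F\ni p$ we have $\Delta_p^F(t\pi_F\xi)\le\Delta_p(t\xi)=O(t^2)$. Hence $\xi\in Y_p$.

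If $p,q,p'$ are noncollinear, then $p'-p$ and $p'-q$ are linearly independent on $Y_{p'}$. By (4),
$$Y_{p'}=\big(Y_{p'}\cap\ker(p'-p)\big)+\big(Y_{p'}\cap\ker(p'-q)\big)\subset Y_p+Y_q.$$
Fix $p\ne q$. If $p'\ne p$ lies on the line $pq$, take $p''\in\Omega$ off this line. Then $Y_{p'}\subset Y_p+Y_{p''}\subset Y_p+Y_q$. Therefore $X=Y_p+Y_q$.

By (4) again, $Y_q\cap\ker(q-p)\subset Y_p$. So $X=Y_p+\mathbb Rw$ for some $w$. It follows that the set $\{e\mid Q_p(e)\le1,\ \langle e,w\rangle=0\}$ is weakly bounded, hence bounded. Thus $\sqrt{Q_p}$ is a complete norm on a subspace of codimension at most one, and so on $X^*$. The open mapping theorem shows that it is an equivalent norm. In particular, each $\alpha(p,\cdot)$ is bounded on bounded sets. □

## 6. The recession cone

**Lemma 6.1.** *If (2) holds and $\Omega=X^*$, then $\gamma$ is quadratic.*

**Proof.** By Lemmas 4.2 and 5.3, it suffices to show that $D^2\gamma$ is constant when $X=\mathbb R^2$. Indeed, in general this gives $H(p)=H(0)+\langle p,x_0\rangle+\frac12Q_0(p)$.

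A nonnegative concave function on a line is constant. So $\alpha(\cdot,\xi)$ is constant on lines orthogonal to $\xi$. In particular, $\partial_{22}\gamma=\beta(\partial_2\gamma)$ for a positive continuous function $\beta$.

As $\Omega=\mathbb R^2$, the function $\gamma$ is superlinear. So for each $x_1$ the function $\partial_2\gamma(x_1,\cdot)$ maps $\mathbb R$ onto $\mathbb R$, and it solves $u'=\beta(u)$. Such solutions differ only by translations. Hence
$$\gamma(x_1,x_2)=\psi(x_2-w(x_1))+\chi(x_1).$$
For every real $s$, the function $\min_{x_2}(\gamma-sx_2)=\chi-sw-\psi^*(s)$ is convex in $x_1$. Thus $w$ is affine, and after an affine change of variables $w=0$.

Now $\alpha(p,\xi)=\beta_1(p_1)\xi_1^2+\beta_2(p_2)\xi_2^2$. Taking $\xi=(1,-\tau)$, we obtain
$$\beta_1(p_1+\tau s)-\beta_1(p_1)=\tau^2\big(\beta_2(0)-\beta_2(s)\big),\qquad p_1,s,\tau\in\mathbb R.$$
Comparing one step with $\tau=2$ and two steps with $\tau=1$ gives $\beta_2(s)=\beta_2(0)$. Then $\beta_1$ is constant too. □

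The next lemma is where chord-concavity conflicts with the blow-up of $h$ caused by parabolicity.

**Lemma 6.2.** *An MTW function $G$ on $(0,3)^2$ cannot tend to $+\infty$ at all points of both sides $(0,3)\times\{0\}$ and $\{0\}\times(0,3)$.*

**Proof.** Suppose that it does. Let $\alpha_{ij}$ be the entries of $(D^2G)^{-1}$, and let $\alpha(p,\xi)$ be the corresponding form. The entry $\alpha_{11}$ is concave on vertical segments, and $\alpha_{22}$ on horizontal ones. By (4), $\alpha_{11}$ is bounded on $[1,2]\times(0,1]$. We claim that
$$\alpha_{22}(1,s)=o(s),\qquad s\downarrow0.\tag{7}$$

Put $\omega(p)=\sqrt{\alpha_{22}(p)/p_2}$. Consider the segment from $(1,s)$ to $(2,s/2)$, or from $(2,s)$ to $(1,s/2)$. It is orthogonal to $\xi=(\pm s/2,1)$, and it extends within the square down to the line $p_2=0$. By concavity, $\alpha(p,\xi)/p_2$ does not decrease as we descend along it. Moreover, on the segment,
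$$\big|\sqrt{\alpha(p,\xi)}-\sqrt{\alpha_{22}(p)}\big|\le Cs.$$
So $\omega$ drops by at most $C\sqrt s$ along the segment. Joining such segments, we get an infinite zigzag from $(1,s_0)$ down to the side, on which
$$\omega\ge\omega(1,s_0)-C'\sqrt{s_0}.$$

If (7) fails, the right side is positive for some $s_0$. Horizontal concavity then gives $\alpha_{22}\ge cp_2$ on $[1,2]\times(0,s_0]$, with $c>0$.

Follow the level curve of $\partial_1G$ downwards from $(3/2,s_1)$, where $s_1$ is small, with $p_2$ as parameter. Along this curve,
$$\Big|\frac{dp_1}{dp_2}\Big|=\frac{|\alpha_{12}|}{\alpha_{22}}\le\sqrt{\frac{\alpha_{11}}{\alpha_{22}}}\le\frac C{\sqrt{p_2}},\qquad 0<\frac{d(\partial_2G)}{dp_2}=\frac1{\alpha_{22}}\le\frac1{cp_2}.$$
So the curve stays in the strip $1\le p_1\le2$ and converges to a point of the side. Since $\partial_1G$ is constant and $\partial_2G=O(\log(1/p_2))$, the function $G$ is bounded along it. This contradiction proves (7).

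By (4) and (7), $\alpha_{22}(s,s)=o(s)$. By symmetry, $\alpha_{11}(s,s)=o(s)$. Hence $\alpha((s,s),(1,-1))=o(s)$. This is impossible for a positive concave function of $s\in(0,3)$. □

**Lemma 6.3.** *If (2) holds and $\operatorname{rec}M$ has empty interior, then $\Omega=X^*$.*

**Proof.** Suppose that $w\notin\Omega$. Put
$$I=\{s\mid sw\in\Omega\},\qquad\Sigma=\{(s,\lambda)\mid\lambda>0,\ s/\lambda\in I\}.$$
Since $I\ne\mathbb R$, the set $\Sigma$ is an open angle smaller than $\pi$. We shall find an MTW function $G$ on $(0,\infty)\times I$ whose homogeneous extension $g(t,s,\lambda)=\lambda G(t/\lambda,s/\lambda)$ satisfies
$$g(1,\cdot,\cdot)\to+\infty\quad\text{at every nonzero boundary point of }\Sigma.\tag{8}$$

*Step 1: such a function cannot exist.* For $\nu$ in the domain of $g$ and $\zeta\in\nu^\perp$, put
$$\hat\alpha(\nu,\zeta)=\sup_{e\in\mathbb R^3}\big(2\langle e,\zeta\rangle-D^2g(\nu)[e,e]\big).$$
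Since $D^2g(\nu)\nu=0$, the supremum may be taken over any two-dimensional complement of $\mathbb R\nu$. Hence, on any affine plane not containing $0$, the function $\hat\alpha$ is the inverse Hessian form of the restriction of $g$.

The function $\hat\alpha(\cdot,\zeta)$ is positively homogeneous of degree one, and concave on the section $\lambda=1$ of its domain in $\zeta^\perp$. It is therefore concave on the whole of that domain. Restricting to $t=1$, we see that $g(1,\cdot,\cdot)$ is an MTW function on $\Sigma$. As $\Sigma$ is a linear image of a quadrant, (8) contradicts Lemma 6.2.

*Step 2: the case where $\overline K$ contains a line.* The direction of the line has the form $(u,0)$, and $\Omega+\mathbb Ru=\Omega$. Take $G(t,s)=H(tu+sw)$. This is an MTW function by Lemma 5.2. Also $g(1,s,\lambda)=h(u+sw,-\lambda)$, so (8) follows from Lemma 4.1.

*Step 3: a weakly null sequence.* Suppose that $\overline K$ contains no line, and let $S$ be the set of its unit vectors. A vector strictly separating $S$ from $0$ would give an interior point of $\operatorname{rec}M$. So $0$ belongs to the weakly compact set $\overline{\operatorname{conv}}\,S$, and it is an extreme point of this set. By Milman's theorem, $0$ lies in the weak closure of $S$. By the Eberlein–Šmulian theorem, $S$ contains a weakly null sequence.

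After normalization we get $(u_n,-\varepsilon_n)\in\overline K$ with
$$\|u_n\|=1,\qquad u_n\rightharpoonup0,\qquad\varepsilon_n\to0.$$
Let $s$ range over a compact subset of $I$, and $t,t'$ over $[0,T]$. Since $K+\overline K\subset K$, the points $sw+tu_n+t'u_m$ lie in a fixed $\Omega_r$ for all large $n,m$.

*Step 4: uniform nondegeneracy.* We first record a consequence of (4) and Lemma 5.1. If $p_n,q_n\in\Omega_r$ and $\xi_n$ is bounded, then
$$\alpha(p_n,\xi_n)\to0,\quad\langle q_n-p_n,\xi_n\rangle\to0\quad\Longrightarrow\quad\alpha(q_n,\xi_n)\to0.\tag{9}$$
This is clear along subsequences with $\xi_n\to0$. Along subsequences with $\|\xi_n\|$ bounded below, move $q_n$ by $o(1)$ to make the orthogonality exact.

We claim that $\alpha(sw+tu_n,\xi)\ge c\|\xi\|^2$ for large $n$, uniformly for $s,t$ as in Step 3. Otherwise, after passing to a subsequence, there are $p_n=s_nw+t_nu_n$ and unit vectors $\xi_n$ such that
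$$\alpha(p_n,\xi_n)\to0,\qquad s_n\to s,\qquad t_n\to t,\qquad\langle u_n,\xi_n\rangle\to\sigma,$$
and $\xi_n$ converges weakly. Thinning out once more, we arrange that $\langle u_n,\xi_{n+1}\rangle\to0$ and $\langle u_{n+1},\xi_n\rangle\to0$.

Put $q_n=sw+tu_n+tu_{n+1}$. By (9), both $\alpha(q_n,\xi_n)$ and $\alpha(q_n,\xi_{n+1})$ tend to $0$. Hence $\alpha(q_n,\xi_n-\xi_{n+1})\to0$. Since $\langle q_n-sw,\xi_n-\xi_{n+1}\rangle\to0$, (9) gives $\alpha(sw,\xi_n-\xi_{n+1})\to0$.

By Lemma 5.3, $\|\xi_n-\xi_{n+1}\|\to0$, and so $\sigma=0$. But then $\langle p_n-sw,\xi_n\rangle\to0$, and (9) gives $\alpha(sw,\xi_n)\to0$. This contradicts Lemma 5.3 and proves the claim.

*Step 5: passage to the limit.* Put $G_n(t,s)=H(tu_n+sw)$. These are MTW functions. Since $u_n$ is weakly null and normalized, the norms $\|tu_n+sw\|$ on $\mathbb R^2$ are uniformly equivalent to $|t|+|s|$ for large $n$.

By Lemma 5.1 and Step 4, the Hessians of the $G_n$ are eventually bounded, uniformly positive definite and equicontinuous on each compact subset of $[0,\infty)\times I$. The values and gradients at $(0,0)$ are bounded. So a subsequence converges in $C^2_{\rm loc}$ to an MTW function $G$ on $(0,\infty)\times I$.

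Convexity gives $G_n(t,s)\ge H(sw)+t\langle u_n,x_{sw}\rangle$, and hence $G(t,s)\ge H(sw)$. Thus $g(1,s,\lambda)\ge h(sw,-\lambda)$, and (8) follows from Lemma 4.1. □

## 7. Proofs of Theorems 2.1, 2.2 and 3.1

**Proof of Theorem 2.1.** The implication (ii) ⇒ (i) is trivial, and (i) ⇒ (iv) is Lemma 4.5.

(iii) ⇒ (ii). Let $A$ be $M$-closed and weakly convex, and let $x\notin A$. If $\varrho_M(x,A)\ge1$, then $x-\operatorname{int}M$ contains $x$ and misses $A$. Otherwise the translate given by Proposition 1.1 does so. Hence $A$ has the form described in (iii), and so does any intersection of such sets.

(iv) ⇒ (iii). Let $A$ be as in (iii) and $a\in A$. Suppose that $a+tB_\nu$ misses $A$, but that some $b\in A$ lies in $a+B_\nu$. By Lemmas 6.1 and 6.3 there are two cases.

Suppose first that $\gamma$ is quadratic, with quadratic part $Q$. The diffeomorphism $\Phi(x,y)=(x,y+Q(x))$ maps the translates of $-\operatorname{int}M$ onto open half-spaces. So $\Phi(A)$ is convex and contains $[\Phi(a),\Phi(b)]$. This segment enters the half-space $\Phi(a+B_\nu)$ transversally at $\Phi(a)$. The sets $a+B_\nu$ and $a+tB_\nu$ have smooth boundaries and the same inner normal at $a$. Hence the segment meets $\Phi(a+tB_\nu)$, a contradiction.

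Suppose now that $\operatorname{rec}M$ has an interior point $v$. Take $v$ so small that $d=b-a+v\in B_\nu$. By (iv), the set
$$N=\{\nu'\in K\mid d\notin B_{\nu'}\}$$
is a convex cone. By Lemma 4.1, $\nu\notin\overline N$. Choose $u\in E$ with $\langle\nu,u\rangle>0$ and $\langle\nu',u\rangle\le0$ for all $\nu'\in N$.

Since $H$ is strictly convex, $M$ has only one supporting hyperplane at $z_\nu$. So $su\in tB_\nu$ for small $s>0$. Thus $a+su$ lies in a translate of $-\operatorname{int}M$ that misses $A$. Write this translate as $a_s+B_{\nu'}$, where $a_s\in[a,a+su)$ is on its boundary. Then $\langle\nu',u\rangle>0$ and $b-a_s\notin B_{\nu'}$.

For small $s$ we have $d-(b-a_s)\in\operatorname{rec}M$. Since $B_{\nu'}-\operatorname{rec}M\subset B_{\nu'}$, it follows that $d\notin B_{\nu'}$. So $\nu'\in N$, contrary to the choice of $u$. □

**Proof of Theorem 2.2.** Inequality (2) holds by Theorem 2.1. Assertion (i) follows from Lemma 5.3, and (ii) from Lemmas 6.1 and 6.3. The first part of (iii) is Lemma 5.2.

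Suppose that $\dim E<\infty$ and $\operatorname{rec}M$ is polyhedral with nonempty interior. Choose $v$ in its interior in Lemma 4.1. Then the section of $\Omega$ by a two-dimensional subspace is an open polygon. On this polygon $H$ is an MTW function that tends to $+\infty$ at the boundary. This contradicts Lemma 6.2, applied in affine coordinates at a vertex. □

**Proof of Theorem 3.1.** Translating the graph of $\gamma$ does not change the class of weakly convex functions. So (ii) ⇒ (i) follows from Proposition 1.2.

Assume (i) and, without loss of generality, $\gamma(0)<0$. Then $M=\operatorname{epi}\gamma$ is admissible; see the proof of Theorem 3.6 in [3]. For unbounded $M$, the proof of Lemma 4.5 intersects only the epigraphs of the functions $m_p^F\circ\pi_F$ and $p$. Each such function $f$ is continuous, and weakly convex by Proposition 1.2. It satisfies $f\ge m_p$, so $(f\boxplus\gamma)(x_p)$ is finite.

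Hence (i) implies (2). By coercivity $\Omega=X^*$, and Lemma 6.1 gives (ii). □

## 8. Proof of Theorem 2.3

We identify $X^*$ with $X$ and construct the conjugate $H$ of $\gamma$. For a $C^4$ function $G$, a point $p$ and vectors $e,v,w$, put
$$T[G]=\partial_\lambda^2\partial_\sigma^2\big|_{0}\,G(p+\lambda e+\sigma v+\lambda\sigma w)=D^4G[e,e,v,v]+4D^3G[e,v,w]+2D^2G[w,w].$$
This expression is linear in $G$. Suppose that $H$ is strongly convex, $\alpha(p,\xi)=(D^2H(p))^{-1}[\xi,\xi]$ and $v=(D^2H(p))^{-1}\xi$. Differentiating the inverse gives
$$\partial_e\alpha(p,\xi)=-D^3H[e,v,v],\qquad\partial_e^2\alpha(p,\xi)=-\min_wT[H].\tag{10}$$

**Lemma 8.1.** *There is a strongly convex function $H\in C^4(\Omega)$ such that*

(a) *$H(p)\to+\infty$ uniformly as $\theta(p)\to0$;*

(b) *$DH$ and $D^2H$ are bounded on each set $\{\theta\ge c\}$, $c>0$;*

(c) *$\partial_e^2\alpha(p,\xi)<0$ whenever $e,\xi\ne0$ and $\langle e,\xi\rangle=0$.*

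**Proof.** Rescale $\theta$ so that $t=\log(1/\theta)\ge1$ on $\Omega$. We take
$$H=H_0+\varphi\circ\theta,\qquad H_0(p)=\|p\|^2+\delta\|p\|^4.$$
The function $\varphi$ will pass slowly from a small multiple of $\theta\log\theta-\theta$ to a multiple of $\log\log(1/\theta)$. The constants are chosen in the order $\delta$, $t_0\ge6$, $\varepsilon$, $t_1>t_0$.

We have
$$T[H_0]\ge4\|w\|^2+8\delta\|e\|^2\|v\|^2-96\delta\|p\|\|e\|\|v\|\|w\|.$$
Since $\Omega$ is bounded, we can fix $\delta>0$ so small that
$$T[H_0]\ge\|w\|^2+\delta\|e\|^2\|v\|^2.\tag{11}$$

*Step 1: the profile.* Dots denote derivatives in $t$, and primes derivatives in $\theta$. Choose a smooth positive function $\ell$ with $\ell(t)=t$ for $t\le t_1$ and $\ell(t)=t/(t-1)$ for large $t$, such that for $t\ge t_0$
$$-\tfrac18\le\dot\ell\le1,\qquad\ddot\ell\le\tfrac18,\qquad\kappa:=1-\frac{1+\dot\ell}{\ell}\ge\frac1t.\tag{12}$$
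To obtain it, first lower the slope from $1$ to $0$; during this stage $\kappa\ge1/2$. Then let $\ell$ decrease slowly onto $t/(t-1)$ from above; during this stage $\kappa\ge1-1/\ell\ge1/t$.

Write $\varphi_j=(-1)^j\varphi^{(j)}$, and define $\varphi$ up to a constant by
$$\varphi_1=\varepsilon\exp\int_1^t\frac{d\tau}{\ell(\tau)}.$$
Then $\varphi$ is convex and decreasing, so $H$ is strongly convex. We have $\varphi_1=\varepsilon t$ for $t\le t_1$. For large $t$, $\varphi_1$ is a positive multiple of $1/(\theta t)$. This gives (a), and (b) is clear.

Put $b=1/(\ell\theta)$ and $k=\kappa/\theta$. Direct differentiation gives
$$\frac{\varphi_2}{\varphi_1}=b,\qquad\frac{\varphi_3}{\varphi_2}=2b+k,\qquad\frac{\varphi_4}{\varphi_2}-2\frac{\varphi_3^2}{\varphi_2^2}=c_0-4b^2,$$
where $c_0=2b^2-2bk-k^2-k'$. In terms of $\ell$,
$$\theta^2c_0=\frac{2+\dot\ell+\dot\ell^2}{\ell^2}-\frac{\kappa(1-\dot\ell)}\ell-\frac{\ddot\ell}\ell.$$
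By (12), $\ddot\ell\le\frac18(\kappa+2/\ell)$ and $\ell\le t$. Hence for $t\ge t_0$
$$c_0\ge-\tfrac54bk,\qquad \min\{b,k\}\ge\frac{\exp t}{t}.\tag{13}$$

*Step 2: an estimate near the boundary.* Let $(\cdot,\cdot)$ and $|\cdot|$ be the scalar product and norm defined by $-D^2\theta(p)$. Put $\theta_e=D\theta[e]$, $\theta_v=D\theta[v]$, and
$$N=\theta_e\theta_v,\qquad P=\theta_e^2|v|^2+\theta_v^2|e|^2,\qquad R=|e|^2|v|^2,\qquad u=D\theta[w]-(e,v).$$
Note that $P\ge2|N|\sqrt R$. The chain rule gives
$$T[\varphi\circ\theta]=\varphi_4N^2-4\varphi_3uN+2\varphi_2u^2+\varphi_3P+\varphi_2R-4\varphi_2(w,\theta_ev+\theta_ve)+2\varphi_1|w|^2+\mathcal E,$$
where
$$\mathcal E=2\varphi_2\big(\theta_eD^3\theta[e,v,v]+\theta_vD^3\theta[e,e,v]\big)-\varphi_1\big(4D^3\theta[e,v,w]+D^4\theta[e,e,v,v]\big).$$
Put $\tilde w=w-b(\theta_ev+\theta_ve)$. Then $|w|\le|\tilde w|+b\sqrt{2P}$, and so
$$|\mathcal E|\le2\varphi_1|\tilde w|^2+C\varphi_2\big(\sqrt{PR}+R/b\big),$$
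where $C$ depends only on the function $\theta$. By (13) we can fix $t_0$ so large that $C(\sqrt{PR}+R/b)\le\frac14(kP+R)$ for $t\ge t_0$.

Completing the squares in $u$ and $w$, we obtain, for $t\ge t_0$,
$$\frac{T[\varphi\circ\theta]}{\varphi_2}\ge(c_0-4b^2)N^2-4bN\,(e,v)+\frac34(kP+R).\tag{14}$$

*Step 3: three regions.* In (c) we have $D^2H[e,v]=0$. By (10), it suffices to prove under this condition that $T[H]\ge\frac\delta2\|e\|^2\|v\|^2$.

For $t\le t_0$, the derivatives of $\varphi\circ\theta$ of orders two to four are $O(\varepsilon)$. We fix $\varepsilon$ so small that the required estimate follows from (11).

For $t_0\le t\le t_1$ we have $\varphi_2=\varepsilon/\theta$. Hence $c_0=4b^2$ and $k/b=t-2\ge4$. Then $4b|N|\,|(e,v)|\le2bP\le kP/2$. So the right side of (14) is nonnegative.

For $t\ge t_1$ we have $\varphi_1\ge\varepsilon t_1$. The condition $D^2H[e,v]=0$ reads
$$\varphi_1\big(bN+(e,v)\big)=-D^2H_0[e,v].$$
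Fix $t_1$ so large that this implies $|bN+(e,v)|\le\frac1{10}\sqrt R$. Then $b|N|\le\frac{11}{10}\sqrt R$. Together with (13), this gives
$$-4b^2N^2-4bN\,(e,v)\ge-\tfrac{11}{25}R,\qquad c_0N^2\ge-\tfrac{11}8k|N|\sqrt R\ge-\tfrac{11}{16}kP.$$
Again the right side of (14) is nonnegative. In the last two regions, (11) completes the estimate. □

**Proof of Theorem 2.3.** Take $H$ from Lemma 8.1 and extend it by $+\infty$ outside $\Omega$. Add a constant so that $\gamma=H^*$ satisfies $\gamma(0)<0$. Then $\gamma$ is Lipschitz, and $\nabla\gamma=(\nabla H)^{-1}$ is a $C^3$ diffeomorphism of $X$ onto $\Omega$. The quasiball $M=\operatorname{epi}\gamma$ has the required recession cone.

On a bounded set, $H(\nabla\gamma(x))=\langle\nabla\gamma(x),x\rangle-\gamma(x)$ is bounded. By (a) and (b), $D^2\gamma$ is uniformly positive definite there. So $M$ is boundedly uniformly convex, by Lemma 10.1 in [3].

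Fix $b\in X\times\mathbb R$ and let $(x,y)\in M\setminus(2M-b)$. Since $\gamma$ is Lipschitz,
$$\gamma(x)\le y\le2\gamma(x/2)+C_b.$$
For $p=\nabla\gamma(x/2)$, Young's inequality gives $H(p)\le\gamma(x)-2\gamma(x/2)\le C_b$. By (a) and (b), $x=2\nabla H(p)$ is bounded, and then so is $y$. Thus $M$ is parabolic.

It remains to verify (2), which we do by the argument of Kim and McCann [8]. Let $x\ne0$ and $v=p_1-p_0\ne0$. Put
$$p=p_0+\lambda v,\qquad f(\lambda)=m_p(x),\qquad\xi=D^2H(p)v,\qquad q=\nabla\gamma(x_p-x).$$
Then $\xi\ne0$ and $q\ne p$. Using (10), we find
$$f'(\lambda)=\langle p-q,\xi\rangle,\qquad f''(\lambda)=\alpha(p,\xi)+\partial_{q-p}\alpha(p,\xi)-\alpha(q,\xi).$$
If $f'(\lambda)=0$, then $\alpha(\cdot,\xi)$ is strictly concave on $[p,q]$ by (c), and so $f''(\lambda)>0$. Hence $f$ attains its maximum over $[0,1]$ at an endpoint. This is (2), and Theorem 2.1 shows that $M$ has the hull property. □
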